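\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}
\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\B{{\mathbb B}}
\def\F{{\cal F}}
\def\bt{{\bf t}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\la{\langle}
\def\ra{\rangle}
\def\Ent{\mathrm{Ent}}
\def\KL{\mathrm{KL}}

\begin{document}

\title{\bf The almost isometric Oleszkiewicz problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a dimension-free Cram\'er--Wold theorem for Bernoulli series. For every $\delta>0$ there is $\alpha>0$ with the following property. If all even moments of all one-dimensional marginals of two almost surely convergent Bernoulli series in a real Banach space agree up to the factor $1+\alpha$, then each series is dominated in convex order by $1+\delta$ times the other. In particular their strong moments agree up to the factor $1+\delta$. The number $\alpha$ depends on neither the space nor the series. The recent solution of the Oleszkiewicz problem needs only a one-sided comparison of weak moments, but it loses a constant which, under that assumption, cannot be close to one.
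\end{abstract}

\section{Introduction}

Let $\va_1,\va_2,\ldots$ be independent random signs. For $t\in\ell^2$ and a nonempty $T\subset\ell^2$ put
$$
X_t=\sum_{i\gs1}t_i\va_i,\qquad b(T)=\sup_{F\subset T,\ F\ {\rm finite}}\E\max_{t\in F}X_t,
$$
and define $g(T)$ in the same way with standard normal variables in place of signs. By the Sudakov--Fernique inequality, a map which changes all distances in $T$ by a factor of at most $1+\alpha$ changes $g(T)$ by at most the same factor. So the one-dimensional marginals of a Gaussian process determine its expected supremum, and they do it stably, whatever the dimension.

For Bernoulli processes the comparison has been studied up to universal constants. Oleszkiewicz asked whether weak domination of one Bernoulli series by another implies domination of the expected norms, see \cite{Lat}. Using the Bernoulli theorem \cite{BL}, Bednorz \cite{Bed} obtained $b(f(T))\ls Kb(T)$ under a comparison of moments of truncated increments. He also answered the question when the coefficient map is onto $\ell^2$; see also \cite{BM1}. The general case was settled by Bednorz and Martynek \cite{BM2}, on the basis of Zhao's comparison theorem for log-concave vectors \cite{Zhao}.

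\begin{theo}[\cite{BM2}]\label{thm:known}
Let $V\subset\ell^2$ be a linear subspace and $f:V\to\ell^2$ a linear map such that $\|X_{f(t)}\|_p\ls\|X_t\|_p$ for all $t\in V$ and even $p$. Then $b(f(T))\ls 64\sqrt3\,b(T)$ for every $T\subset V$.
\end{theo}

This leaves open whether weak moments determine $b(T)$ itself, and not only its order. If the moments are equal, the two processes have the same law by the Cram\'er--Wold theorem. If they are nearly equal, compactness gives an answer in each fixed dimension, with a modulus that depends on the dimension. Estimates up to constants do not decide the uniform question. Gaussian approximation does not decide it either, since $g(T)/b(T)$ can be arbitrarily large even when all coefficients are small. Our main result says that the answer is positive.

\begin{theo}\label{thm:main}
For every $\delta>0$ there is $\alpha>0$ with the following property. Let $V\subset\ell^2$ be a linear subspace and $f:V\to\ell^2$ a linear map such that
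\begin{equation}\label{hyp}
(1+\alpha)^{-1}\|X_t\|_p\ls\|X_{f(t)}\|_p\ls(1+\alpha)\|X_t\|_p,\qquad t\in V,\quad p=2,4,6,\ldots
\end{equation}
Then for every finite $T\subset V$ and all real numbers $c_t$
\begin{equation}\label{concl}
\E\max_{t\in T}(X_{f(t)}+c_t)\ls\E\max_{t\in T}((1+\delta)X_t+c_t),
\end{equation}
and the same holds with $X_t$ and $X_{f(t)}$ interchanged. In particular
$$
(1+\delta)^{-1}b(T)\ls b(f(T))\ls(1+\delta)b(T)\quad\mbox{for all }T\subset V.
$$
\end{theo}

Conversely, the two inequalities (\ref{concl}) imply (\ref{hyp}) with $\alpha=\delta$. Thus weak and strong closeness of Bernoulli processes are uniformly equivalent. We do not track the dependence of $\alpha$ on $\delta$, which in our proof is very poor.

Both sides of (\ref{hyp}) are needed. Indeed $\|\sqrt2\va_1\|_p\ls\|\va_1+\va_2\|_p$ for $p\gs2$, while $\E|\sqrt2\va_1|=\sqrt2\,\E|\va_1+\va_2|$. It is also not enough to compare increments, as is done in \cite{Bed}. In each of the sets $\{e_1,e_2,e_3,e_4\}$ and $\{0,e_1+e_2,e_1+e_3,e_2+e_3\}$ all nonzero increments have the law of $\va_1+\va_2$, but the values of $b$ are $7/8$ and $1$.

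The proof first compares the processes at a single scale. There we distinguish three kinds of coefficients.
\begin{itemize}
\item Small coefficients can be replaced by Gaussian ones.
\item Coordinates of large leverage are rigid: they fall into bounded clusters, and inside the clusters the two processes nearly agree.
\item The remaining coordinates need not match at all. They carry so little entropy that a second moment computation is asymptotically exact for them.
\end{itemize}
We then glue the scales together. The Bernoulli theorem is used only to bound the total error of the gluing, so its constant does not enter the result. Theorem \ref{thm:known} is not used.

Several tools are borrowed. Couplings with a prescribed law of the index and the passage to type classes appear in \cite{Liu,vH2,LZ}. Lemma \ref{lem:swap} is an interpolation of the kind used for diluted spin glasses \cite{FL}. Lemma \ref{lem:light} combines the energy increment argument of \cite{FK} with a planted second moment in the spirit of \cite{MNSZ}. The minimization in Lemma \ref{lem:filt} is modelled on the interpolation method of \cite{vH1}, and Lemma \ref{lem:glue} starts from Marton's coupling \cite{Mar}.

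The consequences for series in Banach spaces are given in the last section.

\section{Proof of the main result}

\subsection{Balanced subspaces}

We write $L$ for universal constants and $L(\cdot)$ for constants depending on the listed parameters. They may change from line to line. Let $R$ be the disjoint union of two countable sets $I,J$, and let $\sigma_r=1$ on $I$, $\sigma_r=-1$ on $J$. For $K\subset R$ put $\la t,x\ra_K=\sum_{r\in K}t_rx_r$ and $b_K(T)=\E\max_{t\in T}\la t,\va\ra_K$. Functions of a real variable act on vectors coordinatewise, and $[u]_\lambda=\max(-\lambda,\min(u,\lambda))$. Let
$$
h(u)=u^2\ \mbox{ for }|u|\ls1,\qquad h(u)=2|u|-1\ \mbox{ for }|u|\gs1,\qquad H(t)=\sum_{r\in R}h(t_r).
$$
The function $h$ is convex, $h(2u)\ls4h(u)$, and $\log\cosh u\ls\min(u^2,|u|)\ls h(u)\ls2\min(u^2,|u|)$.

Call a finite-dimensional subspace $V\subset\ell^2(R)$ {\em $\alpha$-balanced} if
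$$
\Big|\sum_{r\in R}\sigma_r\log\cosh t_r\Big|\ls\alpha H(t),\qquad t\in V.
$$
The direct sums $V^N$ are then $\alpha$-balanced too. We put $V_n=\{t\in V:H(t)\ls n\}$.

\begin{prop}\label{prop:main}
For every $\delta>0$ there is $\alpha>0$ such that $b_I(T)\ls(1+\delta)b_J(T)$ for every finite subset $T$ of an $\alpha$-balanced space.
\end{prop}

For a random $\theta\in\ell^2(R)$ with finitely many values let $W_K(\theta)$ be the supremum of $\E\la\theta,\va\ra_K$ over all couplings of $\theta$ with the signs. Choose laws $\mu_N$ on the range of $\theta$, tending to the law of $\theta$, such that $N\mu_N$ is integer valued. Let $T_N$ be the set of all sequences of length $N$ with empirical distribution $\mu_N$. Then
\begin{equation}\label{lift}
N^{-1}b_K(T_N)\longrightarrow W_K(\theta),
\end{equation}
where on the left we use $N$ copies of $K$. For the upper bound, look at a uniformly chosen term of the maximizing sequence. For the lower bound, take $N$ independent copies of a coupling and change $o(N)$ terms, on average, to get a sequence in $T_N$. In both cases the error is controlled by the Cauchy--Schwarz inequality.

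\medskip\noindent{\bf Proposition \ref{prop:main} implies Theorem \ref{thm:main}.} We may assume that $V$ is spanned by $T$ and that $\alpha\ls1$. Expand $\E\cosh X_t$ in even moments and use $\log\cosh(cu)\ls c^2\log\cosh u$ for $c\gs1$. By (\ref{hyp}), the numbers $\sum_i\log\cosh f(t)_i$ and $\sum_i\log\cosh t_i$ then agree up to the factor $(1+\alpha)^2$. So the graph $\{(f(t),t)\}\subset\ell^2(I)\oplus\ell^2(J)$ is $3\alpha$-balanced. Proposition \ref{prop:main}, applied to $T_N$, and (\ref{lift}) give $W_I(\theta)\ls(1+\delta)W_J(\theta)$ for every finitely valued $\theta$ in the graph. Take $\theta=(f(\tau),\tau)$, where $\tau$ attains the maximum on the left of (\ref{concl}). The left side is at most $W_I(\theta)+\E c_\tau$, and the right side is at least $(1+\delta)W_J(\theta)+\E c_\tau$. The other inequality follows by symmetry.

\medskip
We denote Shannon entropy by $\Ent$. For a random $\omega\in\{-1,1\}^K$, $\KL(\omega)$ is the relative entropy of its law with respect to the uniform law, and $\KL(\omega|a)$ is the average of this quantity conditioned on $a$. We use the entropy inequality $\E_PZ\ls\KL(P\|Q)+\log\E_Qe^Z$. We also use convex concentration \cite{Led}: if $F$ is convex and $1$-Lipschitz in the Euclidean norm, then $\log\E e^{s(F(\va)-\E F(\va))}\ls Ls^2$ for $s\gs0$. Together they give
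\begin{equation}\label{transport}
\E F(\omega)\ls\E F(\va)+L\sqrt{\KL(\omega)}.
\end{equation}

\subsection{The coordinates of a balanced space}

A {\em test function} is a bounded continuous $\phi:\R^k\to\R$ which is smooth near $0$ and satisfies $\phi(0)=0$ and $\phi(-u)=\phi(u)$. For $\bt=(t^1,\ldots,t^k)\in V^k$ write $\bt_r=(t^1_r,\ldots,t^k_r)$ and $H(\bt)=\sum_lH(t^l)$.

\begin{lema}\label{lem:test}
For every test function $\phi$ and $\zeta>0$ there is $\alpha>0$ such that in every $\alpha$-balanced space $|\sum_r\sigma_r\phi(\bt_r)|\ls\zeta H(\bt)$ for all $\bt\in V^k$. The same holds for $\phi(u)=(|u|-\lambda)_+$, $\lambda>0$.
\end{lema}
\begin{dwd}
Let ${\cal L}_k$ be the closed linear span of the functions $\log\cosh\la\xi,u\ra$, $\xi\in\R^k$, in the norm $\sup_u|\phi(u)|/h(|u|)$. Since $V$ is linear, the assertion holds for every $\phi\in{\cal L}_k$. We show that test functions belong to ${\cal L}_k$.

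Put $\ell(u)=\log(1+4u^2/\pi^2)$, so that $\log\cosh u=\sum_{m\ {\rm odd}}\ell(u/m)$. If $Q$ is the product of the odd primes up to $P$ and $\mu$ is the M\"obius function, then
$$
\sum_{d|Q}\mu(d)\log\cosh(u/d)=\ell(u)+\sum_{m>1,\ (m,2Q)=1}\ell(u/m).
$$
Given $\kappa>0$, for large $P$ the integers in the last sum number at most $\kappa x$ in every interval $[1,x]$. By partial summation that sum is at most $\kappa\sum_{m\gs1}\ell(u/m)\ls2\kappa h(u)$. Hence $\log(1+cu^2)\in{\cal L}_1$ for all $c>0$.

Differentiating in $c$ at $c=1$, which is legitimate in our norm, we get $v^m\in{\cal L}_1$ for $m\gs1$, where $v=u^2/(1+u^2)$. By the Weierstrass theorem ${\cal L}_1$ contains all compactly supported test functions. Cutting a bounded function off outside a large ball changes it little in our norm, so ${\cal L}_1$ contains all test functions. In particular $1-\cos\la\xi,u\ra\in{\cal L}_k$, and this function has norm at most $L(1+|\xi|^2)$.

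A test function on $\R^k$ is a limit of smooth compactly supported ones. These have the form $\int(1-\cos\la\xi,u\ra)w(\xi)d\xi$ with $w$ rapidly decreasing, so they lie in ${\cal L}_k$. Finally, $(|u|-\lambda)_+-\log\cosh u$ is a test function.
\end{dwd}

Let $P$ be the orthogonal projection of $\ell^2(R)$ onto $V$ and let $z_r=Pe_r$. Then $\|z_r\|_2\ls1$, and for $v\in V$ we have $v_r=\la v,z_r\ra$ and $\sum_r\la v,z_r\ra^2=\|v\|_2^2$. The next lemma localizes Lemma \ref{lem:test} to the coordinates of large leverage $\|z_r\|_2$.

\begin{lema}\label{lem:cluster}
Let $\eta\in(0,1)$ and $M=\lceil16/\eta^2\rceil$. To every $V$ one can associate finitely many disjoint sets $C\subset R$, called clusters, which have at most $M$ elements each and cover $\{r:\|z_r\|_2\gs\eta\}$, so that the following holds. For every test function $\phi$ vanishing near $0$ and every $\zeta>0$ there is $\alpha=\alpha(\eta,\phi,\zeta)>0$ such that, if $V$ is $\alpha$-balanced,
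$$
\sum_C\Big|\sum_{r\in C}\sigma_r\phi(\bt_r)\Big|\ls\zeta H(\bt),\qquad\bt\in V^k.
$$
\end{lema}
\begin{dwd}
Put $\rho=\eta/(2M)$ and join $r,s\in R$ by an edge if $\min_\pm\|z_r\pm z_s\|_2\ls\rho$. The clusters are the components which contain an index $o$ with $\|z_o\|_2\gs\eta$. There are finitely many, as $\sum_r\|z_r\|_2^2=\dim V$. Fix such an $o$ in each cluster and put $w_C=z_o/\|z_o\|_2$. An index $s$ within graph distance $M$ of $o$ has $|\la z_s,w_C\ra|\gs\eta/2$. There are at most $4/\eta^2<M$ such indices, so they exhaust $C$.

The set $N(C)=\{s:|\la z_s,w_C\ra|\gs\eta/4\}$ contains $C$ and has at most $M$ elements. Define $A_C:V\to\R^{M+1}$ by
$$
A_Cz=\big(\la z,w_C\ra,(\la z,z_s\ra)_{s\in N(C)}\big),
$$
padding with zeros. We have $\sum_C\la z,w_C\ra^2\ls\eta^{-2}\|z\|_2^2$, so each $s$ belongs to at most $16\eta^{-4}$ sets $N(C)$. Therefore
\begin{equation}\label{bessel}
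\sum_C|A_Cz|^2\ls L(\eta)\|z\|_2^2.
\end{equation}
If $r\in C$ and $s\notin C$, then $|A_C(z_r\pm z_s)|\gs\rho^2/2$. For $s\notin N(C)$ this is seen on the first coordinate. For $s\in N(C)$ it follows from $\rho^2<\|z_r\pm z_s\|_2^2\ls2|A_C(z_r\pm z_s)|$. Also $|A_Cz_r|\gs\eta/2$.

Convolve the indicator of the $\rho^2/4$-neighbourhood of $\{\pm A_Cz_r:r\in C\}$ with a fixed smooth even density supported in the ball of radius $\rho^2/8$. We get an even function $g_C$ with $g_C(0)=0$ and $g_C(A_Cz_r)=1_C(r)$ for all $r\in R$. Its Fourier transform is bounded by a rapidly decreasing function $G$ which depends only on $\eta$.

Only clusters meeting the set $\{r:\phi(\bt_r)\neq0\}$ matter, and this set has at most $L(\phi)H(\bt)$ elements. With $C$ running over these clusters, Fourier inversion gives
$$
\sum_C\Big|\sum_{r\in C}\sigma_r\phi(\bt_r)\Big|\ls\int G(\xi)\sum_C|S_C(\xi)|\,d\xi,
$$
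where $S_C(\xi)=\sum_{r\in R}\sigma_r\phi(\bt_r)a_{C,r}$ and $a_{C,r}=1-\cos\la\xi,A_Cz_r\ra$. By (\ref{bessel}), $\sum_Ca_{C,r}\ls L(\eta)|\xi|^2$. So the integral over $|\xi|>\xi_0$ is at most $\zeta H(\bt)/2$ for some $\xi_0=\xi_0(\eta,\phi,\zeta)$.

Fix $|\xi|\ls\xi_0$ and let $\cal D$ be the family of those $C$ with $S_C(\xi)>0$, or of those with $S_C(\xi)<0$. Below $L'=L(\eta,\phi,\xi_0)$. Let $\chi_C$ be independent, equal to $\pm1$ with probability $\kappa/2$ each and to $0$ otherwise, where $\kappa\ls1/2$. The vector $v=\sum_{C\in\cal D}\chi_CA_C^*\xi$ lies in $V$, $\E H(v)\ls\E\|v\|_2^2\ls L'H(\bt)$, and
$$
\E(1-\cos v_r)=1-\prod_{C\in\cal D}(1-\kappa a_{C,r})=\kappa\sum_{C\in\cal D}a_{C,r}+O(L'\kappa^2).
$$
Apply Lemma \ref{lem:test} with accuracy $\kappa^2$ to the function $\phi(u)(1-\cos u')$ and the tuple $(\bt,v)$, and take expectations. This gives $\sum_{C\in\cal D}|S_C(\xi)|\ls L'\kappa H(\bt)$. It remains to take $\kappa$ small.
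\end{dwd}

On the other coordinates the space $V$ has little entropy. This does not need balance.

\begin{lema}\label{lem:entropy}
For $m\gs1$ and $\zeta>0$ there is $\eta>0$ with the following property. If $|S|\ls mn$ and $\|z_r\|_2<\eta$ for $r\in S$, then $V_n$ is a union of at most $e^{\zeta n}$ sets of diameter at most $\zeta n$ in the distance $\sum_{r\in S}\min(|t_r-t'_r|,1)$.
\end{lema}
\begin{dwd}
Let $\lambda\gs1$. For $t\in V_n$ the set $\{r\in S:|t_r|>\lambda\}$ has at most $n/\lambda$ elements. There are at most $(1+1/\lambda)^{mn}\lambda^{n/\lambda}$ such sets. Fix one, let $S'$ be its complement in $S$, and let $T'$ be the corresponding part of $V_n$. Then $\|t1_{S'}\|_2^2\ls\lambda n$ on $T'$.

Let $g$ be a standard Gaussian vector in $\R^{S'}$, so that $\E\|Pg\|_2^2\ls\eta^2mn$. Put $A=\{x\in\R^{S'}:\|Px\|_\infty\ls\sqrt\eta\}$. A centered normal variable of variance $s^2$ lies in $[-1,1]$ with probability at least $e^{-Ls^2}$. Hence \v Sid\'ak's inequality \cite{Sid} gives
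$$
\P(g\in A)\gs\prod_{r\in R}\P(|(Pg)_r|\ls\sqrt\eta)\gs e^{-L\eta mn}.
$$
By Gaussian concentration $g=g'+g''$ with $g'\in A$ and $\E\|g''\|_2\ls L\sqrt{\eta mn}$. Every $t\in V_n$ is the sum of a vector of $\ell^2$-norm at most $\sqrt n$ and a vector of $\ell^1$-norm at most $n$. So for $t\in T'$
$$
\la t,g\ra=\la t,Pg'\ra+\la t1_{S'},g''\ra\ls\sqrt n(\|Pg\|_2+\|g''\|_2)+n\sqrt\eta+\sqrt{\lambda n}\|g''\|_2.
$$
Thus $\E\sup_{T'}\la t,g\ra\ls Ln\sqrt{\eta\lambda m}$. By Sudakov's minoration, $T'$ splits into at most $\exp(L\eta\lambda mn/\kappa^2)$ sets of $\ell^2(S')$-diameter $\kappa\sqrt n$. Their diameter in our distance is at most $n/\lambda+\kappa\sqrt m\,n$. Choose $\lambda$ large, then $\kappa$ small, then $\eta$ small.
\end{dwd}

\subsection{Comparison at one scale}

We begin with the coordinates outside the clusters. Let $I'\subset I$ and $J'\subset J$ be the sets of these coordinates.

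\begin{lema}\label{lem:light}
Let $\delta,\gamma\in(0,1)$, $\lambda\gs1$ and $\psi(u)=[u]_\lambda-[u]_\gamma$. There are $\eta,\alpha,n_0>0$ such that, if $V$ is $\alpha$-balanced, $n\gs n_0$, $T\subset V_n$ is finite and $c_t\in\R$, then
$$
\E\max_{t\in T}(c_t+\la\psi(t),\va\ra_{I'})\ls\E\max_{t\in T}(c_t+\la\psi(t),\va\ra_{J'})+L\delta n.
$$
\end{lema}
\begin{dwd}
Put $\zeta=\delta^2/\lambda$ and $m=4/\gamma^2$. Fix an even Lipschitz function $w$ with $0\ls w\ls1-\delta\gamma$, such that $w(u)=0$ for $|u|\ls\gamma/2$ and $w(u)=1-\delta\gamma$ for $|u|\gs\gamma$. For $t\in T$ the set $S_t=\{r:w(t_r)>0\}$ has at most $mn$ elements. Also $\|\psi(t)\|_1\ls n/\gamma$ and $\|\psi(t)\|_2^2\ls\lambda n$.

\smallskip{\em A structured approximation of the signs.} For $\kappa\in(0,1)$ define subsets of $\R^R$ by ${\cal U}_0(t)=\{0\}$ and
\begin{align*}
{\cal Z}_j&=\{\pm\psi(t),\ \pm\,{\rm artanh}\,u:\ t\in T,\ u\in{\cal U}_j(t)\},\\
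{\cal U}_{j+1}(t)&={\cal U}_j(t)\cup\{([u_r+\kappa\xi_r]_{w(t_r)})_{r\in R}:\ u\in{\cal U}_j(t),\ \xi\in{\cal Z}_j\}.
\end{align*}
Vectors in ${\cal U}_j(t)$ are supported in $S_t$. Vectors in ${\cal Z}_j$ have at most $mn$ nonzero coordinates, all bounded by some $L_0=L_0(\delta,\gamma,\lambda)$.

Let $\tau=\tau(\va)$ attain the maximum on the left of the asserted inequality, and put $x_r=w(\tau_r)\va_r$ for $r\in I'$. The numbers
$$
e_j=\E\min_{u\in{\cal U}_j(\tau)}\|u-x\|^2_{\ell^2(I')}
$$
are nonincreasing and $e_0\ls mn$. So $e_j-e_{j+1}\ls\kappa^2mn$ for some $j\ls\kappa^{-2}$. Fix this $j$, let $u\in{\cal U}_j(\tau)$ be a minimizer, and put $\Delta=\max_{\xi\in{\cal Z}_j}|\la\xi,x-u\ra_{I'}|$. Truncation at $w(\tau_r)$ does not increase the distance to $x$, hence
$$
e_{j+1}\ls e_j-2\kappa\E\Delta+\kappa^2L_0^2mn.
$$
We fix $\kappa=\kappa(\delta,\gamma,\lambda)$ so that $\E\Delta\ls\zeta n$.

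Every vector in ${\cal U}_j(t)$ or ${\cal Z}_j$ has the form $(\phi(\bt_r))_{r\in R}$ with $\bt\in T^k$. Here $\phi$ is odd, bounded, Lipschitz and zero near the origin, and it belongs to a finite list which depends only on $\delta,\gamma,\lambda$. Let $\zeta'>0$. By Lemma \ref{lem:entropy} we can choose $\eta$ and $n_0$ so that:

\smallskip\noindent $(*)$ for every $S\subset I'\cup J'$ with $|S|\ls mn$, each of the sets ${\cal Z}_j$ and $w(T)$ has a $\zeta'n$-net in $\ell^1(S)$ with at most $e^{\zeta'n}$ elements.

\smallskip\noindent We take $\zeta'$ small in terms of $\zeta,m,L_0$. With $\eta$ fixed, Lemmas \ref{lem:test} and \ref{lem:cluster} allow us to choose $\alpha$ so that
\begin{equation}\label{lighttest}
\Big|\sum_{r\in I'}\phi(\bt_r)-\sum_{r\in J'}\phi(\bt_r)\Big|\ls\zeta n,\qquad\bt\in T^k,
\end{equation}
for any given finite list of test functions vanishing near $0$.

\smallskip{\em Planting.} The vector $u$ is defined on all of $R$. Given $(\tau,u)$, let $\omega_r$, $r\in J'$, be independent signs with means $u_r$. Only finitely many of them are ever biased, and we discard the others. The products $\psi(\tau_r)u_r$ are values of test functions. So (\ref{lighttest}) and the definition of $\Delta$ give
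\begin{align}
\E\la\psi(\tau),\omega\ra_{J'}&\gs\E\la\psi(\tau),u\ra_{I'}-\zeta n\gs\E\la\psi(\tau),x\ra_{I'}-2\zeta n\nonumber\\
&\gs\E\la\psi(\tau),\va\ra_{I'}-3\delta n.\label{value}
\end{align}
We claim that $\KL(\omega)\ls4\zeta n$. Let $(\tilde\tau,\tilde u)$ be an independent copy of $(\tau,u)$, let $\tilde\E$ be the expectation with respect to it, and put $\xi={\rm artanh}\,\tilde u\in{\cal Z}_j$. The law of $\omega$ has density $\tilde\E\exp\sum_{r\in J'}(\xi_r\omega_r-\log\cosh\xi_r)$. Given $(\tau,u)$, the signs outside $S=S_\tau\cap J'$ are uniform. Jensen's inequality in these signs yields
$$
\KL(\omega)\ls\E\log\tilde\E\exp\sum_{r\in S}(\xi_r\omega_r-\log\cosh\xi_r).
$$
By $(*)$ and Hoeffding's inequality,
$$
\E\max_{\xi\in{\cal Z}_j}\la\xi,\omega-u\ra_S\ls2\zeta'n+L_0n\sqrt{2m\zeta'}\ls\zeta n.
$$
Therefore $\KL(\omega)\ls\zeta n+\E\log\tilde\E e^{\Gamma(J')}$, where
$$
\Gamma(K)=\sum_{r\in K}(\xi_ru_r-w(\tau_r)\log\cosh\xi_r).
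$$
The summand is again a test function of boundedly many elements of $T$. So by (\ref{lighttest})
$$
\Gamma(J')\ls\Gamma(I')+\zeta n\ls\Gamma^*+\Delta+\zeta n,\qquad\Gamma^*=\sum_{r\in I'}w(\tau_r)(\xi_r\va_r-\log\cosh\xi_r).
$$
It follows that $\KL(\omega)\ls3\zeta n+\log\tilde\E\E e^{\Gamma^*}$. Fix $\xi$. For deterministic $w_r\in[0,1]$ we have $\E\exp\sum_rw_r(\xi_r\va_r-\log\cosh\xi_r)\ls1$. Apply $(*)$ to $w(T)$ on the support of $\xi$ in $I'$ and sum over the net. This gives $\E e^{\Gamma^*}\ls e^{(1+2L_0)\zeta'n}\ls e^{\zeta n}$ and proves the claim.

The function $F(y)=\max_t(c_t+\la\psi(t),y\ra_{J'})$ is convex and $\sqrt{\lambda n}$-Lipschitz. By (\ref{transport}), $\E F(\omega)\ls\E F(\va)+L\delta n$. Since $F(\omega)\gs c_\tau+\la\psi(\tau),\omega\ra_{J'}$, the lemma follows from (\ref{value}).
\end{dwd}

For the other coordinates we use an interpolation. For $x\in\R^T$ put $\Phi(x)=\log\sum_{t\in T}e^{x_t}$. We write $G(\cdot)$ for the integral with respect to a probability $G$ on $T$.

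\begin{lema}\label{lem:swap}
Let $(U_a,U'_a)$ be finitely many independent pairs of integrable random vectors in $\R^T$ with $\P(\|U_a\|_\infty\ls A,\ \|U'_a\|_\infty\ls A)\gs1/2$. Suppose that there are functions $m_{a,j}\gs0$ on $T^j$ such that for every probability $G$ on $T$
$$
|\E\log G(e^{U_a})-\E\log G(e^{U'_a})|\ls\sum_{j=1}^kG^{\otimes j}(m_{a,j}).
$$
Then for every $c\in\R^T$
$$
\Big|\E\Phi\Big(c+\sum_aU_a\Big)-\E\Phi\Big(c+\sum_aU'_a\Big)\Big|\ls2\sum_{j=1}^ke^{2Aj}\max_{T^j}\sum_am_{a,j}.
$$
\end{lema}
\begin{dwd}
Independently for each $a$, let $Z_a=U'_a$ with probability $s$ and $Z_a=U_a$ otherwise. Let $G$ be the probability proportional to $\exp(c+\sum_aZ_a)$, and define $G_a$ in the same way with $Z_a$ omitted. The derivative of $\E\Phi(c+\sum_aZ_a)$ in $s$ is
$$
\sum_a\E\big(\log G_a(e^{U'_a})-\log G_a(e^{U_a})\big),
$$
so its modulus is at most $\sum_{a,j}\E G_a^{\otimes j}(m_{a,j})$. The event $\|Z_a\|_\infty\ls A$ is independent of $G_a$ and has probability at least $1/2$. On this event $G_a\ls e^{2A}G$. Hence $\E G_a^{\otimes j}(m_{a,j})\ls2e^{2Aj}\E G^{\otimes j}(m_{a,j})$. Sum over $a$ and $j$, and integrate over $s\in[0,1]$.
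\end{dwd}

\begin{prop}\label{prop:one}
For $\delta\in(0,1)$ and $\lambda\gs1$ there are $\alpha,n_0>0$ such that, if $V$ is $\alpha$-balanced, $n\gs n_0$, $T\subset V_n$ and $|T|\ls e^n$, then
$$
b_I([T]_\lambda)\ls b_J([T]_\lambda)+L\delta n.
$$
\end{prop}
\begin{dwd}
Put $\beta=1/\delta$. Replacing $\max_tx_t$ by $\beta^{-1}\Phi(\beta x)$ costs at most $\delta n$. We do this whenever Lemma \ref{lem:swap} is used.

\smallskip{\em Step 1: a threshold.} Let $N=N(\delta,\lambda)$ be an integer to be fixed in Step 2. We have $\sum_{j=N}^{2N}2^{-j}(|u|-2^{-j})_+\ls2h(u)$. So for each $t\in T$ there is $\gamma\in\{2^{-N},\ldots,2^{-2N}\}$ such that the vectors $s=s(t)=[t]_\gamma$ and $l=l(t)=[t]_\lambda-[t]_\gamma$ satisfy
\begin{equation}\label{gap}
\gamma(\|l\|_1+\|s\|_2^2)\ls(2/N+2^{-N})n.
\end{equation}
This splits $T$ into $N+1$ classes. By convex concentration, $b_I([T]_\lambda)$ exceeds the largest of the corresponding quantities for the classes by at most $L\sqrt{\lambda n\log(N+1)}$. This is at most $\delta n$ for large $n$. So we may assume that one $\gamma$ serves all $t\in T$.

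\smallskip{\em Step 2: decoupling.} Let $g_r$ be independent standard normal variables, independent of the signs. We show that for $K=I$ and for $K=J$
\begin{equation}\label{decouple}
\big|b_K([T]_\lambda)-\E\max_{t\in T}(\la s(t),g\ra_K+\la l(t),\va\ra_K)\big|\ls L\delta n.
\end{equation}
By approximation we may take $K$ finite. Apply Lemma \ref{lem:swap} with $U_r=\beta(s_r+l_r)\va_r$, $U'_r=\beta(s_rg_r+l_r\va_r)$ and $A=\beta\lambda$. For $q(x,y)=\log G(e^{\beta(xs_r+yl_r)})$ and $|y|\ls1$ we have
$$
|\partial_x\partial_yq(0,y)|\ls2\beta^2\gamma e^{2\beta\lambda}G(|l_r|),\qquad|\partial_x^3q(x,y)|\ls2\beta^3\gamma e^{2\beta(|x|+\lambda)}G(s_r^2).
$$
Expand $\E q(\va_r,\va_r)$ and $\E q(g_r,\va_r)$ in the first variable at $0$. The terms of order zero and two agree. The term of order one vanishes in the second expression and is controlled by the first bound in the first expression. Hence we can take $k=1$ and $m_{r,1}=L(\delta,\lambda)\gamma(|l_r|+s_r^2)$. By (\ref{gap}) we get (\ref{decouple}) once $N$ is large.

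It remains to pass from $I$ to $J$ in three independent parts of the decoupled process. We do this for one part at a time, conditionally on the other two.

\smallskip{\em Step 3: the Gaussian part.} Apply Lemma \ref{lem:test} to $([u_1]_\gamma-[u_2]_\gamma)^2$. For small $\alpha$, the variances of corresponding increments of $\la s(t),g\ra_I$ and $\la s(t),g\ra_J$ differ by at most $\delta^2n$. For two Gaussian vectors indexed by $T$ with equal means, whose increment variances differ by at most $v$, the expected maxima differ by at most $\sqrt{v\log|T|}$ \cite[Theorem 1.2]{Cha}. So this replacement costs at most $\delta n$.

\smallskip{\em Step 4: outside the clusters.} Take $\eta$ from Lemma \ref{lem:light}. That lemma replaces $\la l(t),\va\ra_{I'}$ by $\la l(t),\va\ra_{J'}$ at the cost $L\delta n$. The number $\eta$, and with it $M$, is now fixed.

\smallskip{\em Step 5: the clusters.} Apply Lemma \ref{lem:swap} with $U_C=\beta\la l,\va\ra_{C\cap I}$, $U'_C=\beta\la l,\va\ra_{C\cap J}$ and $A=\beta\lambda M$. Given $\kappa>0$, choose a polynomial $Q$ with $|\log x-Q(x)|\ls\kappa|x-1|$ on $[e^{-A},e^A]$. Both $|G(e^{U_C})-1|$ and $|G(e^{U'_C})-1|$ are at most $e^AG(l1_C\neq0)$, and each $l(t)$ is nonzero on at most $n/\gamma^2$ clusters. So replacing the logarithm by $Q$ contributes at most $L(A)\kappa n/\gamma^2$ to the bound in Lemma \ref{lem:swap}. We fix $\kappa$, and hence $Q$, so that this is at most $n$.

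With $\psi$ as in Lemma \ref{lem:light}, let $\phi_j(u)=\log\cosh(\beta\psi(u_1)+\ldots+\beta\psi(u_j))$. This is a test function vanishing near $0$, and
$$
\E\,G(e^{U_C})^j=G^{\otimes j}\Big(\exp\sum_{r\in C\cap I}\phi_j(\bt_r)\Big).
$$
The same formula holds for $U'_C$ with $C\cap J$. The two expressions differ by at most $e^{Aj}G^{\otimes j}(|\sum_{r\in C}\sigma_r\phi_j(\bt_r)|)$. By Lemma \ref{lem:cluster}, for small $\alpha$ the monomials of $Q$ also contribute at most $n$. After division by $\beta$ the cost of this step is $L\delta n$.
\end{dwd}

We now remove the truncation. The price is that the signs are only nearly uniform.

\begin{coro}\label{cor:one}
For $\zeta>0$ there is $\alpha>0$ with the following property. Let $\theta$ be a finitely valued random element of an $\alpha$-balanced space and let $p=\Ent(\theta)+\E H(\theta)$. Then for every sufficiently large finite $J_0\subset J$ one can couple $\theta$ with a random $\omega\in\{-1,1\}^{J_0}$ so that
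$$
\KL(\omega)\ls\zeta p,\qquad\E\la\theta,\omega\ra_{J_0}\gs W_I(\theta)-\zeta p.
$$
\end{coro}
\begin{dwd}
We may assume $p>0$ and $\zeta<1$. Put $\kappa=\zeta/4$ and $\lambda=\zeta^{-1}\log(2/\kappa)$. For large $N$ the type class $T_N$ of $\theta$ satisfies the assumptions of Proposition \ref{prop:one} in $V^N$ with $n=2Np$. So for small $\alpha$, (\ref{lift}) and Lemma \ref{lem:test} give
\begin{align*}
W_I(\theta)&\ls W_I([\theta]_\lambda)+\E\sum_{r\in I}(|\theta_r|-\lambda)_+\\
&\ls W_J([\theta]_\lambda)+\E\sum_{r\in J}(|\theta_r|-\lambda)_++2\kappa p.
\end{align*}
Let $J_0$ contain every $r\in J$ at which $|\theta_r|>\lambda$ is possible. If $J_0$ is large enough, we can couple $\theta$ with uniform signs $\va$ so that $\E\la[\theta]_\lambda,\va\ra_{J_0}\gs W_J([\theta]_\lambda)-\kappa p$. By the entropy inequality this expectation is at most $p$.

Resample each sign independently with probability $\kappa$. The resulting vector $\omega^0$ is uniform, and the expectation drops by at most $\kappa p$. Put $\omega_r={\rm sgn}\,\theta_r$ if $|\theta_r|>\lambda$, and $\omega_r=\omega^0_r$ otherwise. Then
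$$
\la\theta,\omega\ra_{J_0}\gs\la[\theta]_\lambda,\omega^0\ra_{J_0}+\sum_{r\in J}(|\theta_r|-\lambda)_+,
$$
which gives the second assertion. Given $(\theta,\va)$, the law of $\omega$ is the law of $\omega^0$ conditioned on an event of probability at least $(\kappa/2)^{H(\theta)/\lambda}$. By convexity of relative entropy, $\KL(\omega)\ls p\log(2/\kappa)/\lambda=\zeta p$.
\end{dwd}

\subsection{Gluing the scales}

We use the Bernoulli theorem \cite{BL} together with the majorizing measure theorem \cite{Tal}, in the following form. If $T\subset\ell^2(R)$ is finite and $b_R(T)\ls1$, there are decompositions $t=t'+t''$ and sets $S_n\subset\ell^2(R)$ with $|S_0|=1$, $|S_n|\ls2^{2^n}$, such that for all $t\in T$
\begin{equation}\label{BL}
\|t'\|_1\ls L,\qquad\sum_{n\gs0}2^{n/2}d(t'',S_n)\ls L,
\end{equation}
where $d$ is the Euclidean distance. The parts $t',t''$ need not belong to the span of $T$. The next lemma uses them to produce martingale increments, which do belong to it.

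\begin{lema}\label{lem:filt}
Let $t$ be a random element of a finite set $T$ with $b_R(T)\ls1$. There is a filtration $(\F_j)_{j\in\Z}$, trivial for small $j$ and equal to $\sigma(t)$ for large $j$, with the following property. For every integer $M\gs1$ the vectors
$$
\theta_j=2^j\big(\E(t|\F_{j+M})-\E(t|\F_j)\big)
$$
and suitable numbers $q_j$ satisfy:
\begin{enumerate}
\item[(i)] $\Ent(\F_j)+\E\sum_r\min(\theta_{j,r}^2,1)\ls q_j$;
\item[(ii)] $\E\sum_{r\in B}|\theta_{j,r}|\ls L(\Ent(B)+\E|B|+q_j)$ for every random finite set $B\subset R$ with finitely many values, however it is coupled with $\theta_j$;
\item[(iii)] $\sum_j2^{-j}q_j\ls L$ and $\sum_j2^{-j}\E H(\theta_j)\ls LM$.
\end{enumerate}
\end{lema}
\begin{dwd}
For $j\ls0$ let $c''_j$ be the point of $S_0$. For $j>0$ let $n_j$ be the least $n$ with $2^jd(t'',S_n)\ls2^{n/2}$, and let $c''_j$ be a point of $S_{n_j}$ nearest to $t''$. Then $\Ent(c''_j)\ls L\E2^{n_j}$. If $n_j=n+1$, then $2^{-j}<2^{-n/2}d(t'',S_n)$. So (\ref{BL}) gives $\sum_{j>0}2^{n_j-j}\ls L$, and consequently
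\begin{equation}\label{gausspart}
\sum_j\big(2^{-j}\Ent(c''_j)+2^j\E\|t''-c''_j\|_2^2\big)\ls L.
\end{equation}
Let $c'_j$ minimize $\E\|t'-c\|_1+2^{-j}\Ent(c)$ over all $\ell^1$-valued functions $c$ of $t$, and let $K_j$ be the minimum. It is attained, since there are finitely many partitions of $T$ and on each cell we can take coordinatewise medians. Randomized choices of $c$ do no better, by concavity of entropy. We have $0\ls K_j\ls L$ and $K_{j+1}\ls K_j-2^{-j-1}\Ent(c'_j)$. Hence $\sum_j2^{-j}\Ent(c'_j)\ls L$.

Let $\F_j$ be generated by $c'_i,c''_i$, $i\ls j$. Then $\sum_j2^{-j}\Ent(\F_j)\ls L$. As $T$ is finite, $\F_j$ is trivial for small $j$. It equals $\sigma(t)$ for large $j$, because $c'_j+c''_j\to t$.

Write $\theta_j=\theta'_j+\theta''_j$ according to $t=t'+t''$, and let $q_j$ be the left side of (i) plus $\E\|\theta''_j\|_2^2$. Since $\E\|\theta''_j\|_2^2\ls4^j\E\|t''-c''_j\|_2^2$, the contribution of $\theta''_j$ to $\sum_j2^{-j}q_j$ is bounded by (\ref{gausspart}). For $\theta'_j$ consider the convex functions $h_j(u)=2^{-j}h(2^ju)\ls2|u|$. They satisfy
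$$
h_{j+1}(u)-h_j(u)\gs2^{-j-1}\min(4^ju^2,1).
$$
For a martingale $(m_j)$ closed by $t'$ we have $\E h_{j+1}(m_{j+1,r})\gs\E h_{j+1}(m_{j,r})$. Telescoping gives
$$
\sum_j2^{-j}\E\sum_r\min(4^jm_{j,r}^2,1)\ls4\E\|t'\|_1\ls L.
$$
Apply this to $m_j=\E(t'|\F_j)$ and to $m_j=\E(t'|\F_{j+M})$. We get $\sum_j2^{-j}q_j\ls L$, uniformly in $M$.

To prove (ii) put $\rho=2^j(t'-c'_j)$, and let $B$ be coupled with $t$ in any way. Let $k_r$ be $\rho_r$ rounded towards zero to an integer if $r\in B$, and $k_r=0$ otherwise. Comparing $c'_j$ with $c'_j+2^{-j}k$ shows that $\E\|k\|_1\ls\Ent(k)$. Coding the integers with weights proportional to $e^{-|i|/2}$ shows that $\Ent(k)\ls\Ent(B)+\frac12\E\|k\|_1+L\E|B|$. Therefore
$$
\E\sum_{r\in B}|\rho_r|\ls2\Ent(B)+L\E|B|.
$$
The same bound holds for any conditional expectation of $\rho$ in place of $\rho$. To see this, make $t$ and $B$ independent given the conditioning and use Jensen's inequality. Now (ii) follows from $\theta'_j=\E(\rho|\F_{j+M})-\E(\rho|\F_j)$ and $\sum_{r\in B}|\theta''_{j,r}|\ls|B|+\|\theta''_j\|_2^2$.

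Finally, let $\theta^\circ_j,q^\circ_j$ correspond to $M=1$. Using (i), and (ii) with $B=\{r:|\theta^\circ_{j,r}|>1\}$, we get $\E H(\theta^\circ_j)\ls L(q^\circ_j+q^\circ_{j+1})$. In general $\theta_j=\sum_{i=0}^{M-1}2^{-i}\theta^\circ_{j+i}$, so convexity gives $H(\theta_j)\ls2\sum_{i=0}^{M-1}2^{-i}H(\theta^\circ_{j+i})$. Summing over $j$ completes the proof of (iii).
\end{dwd}

Property (ii) says that the large coordinates of $\theta_j$ cannot be located cheaply. We show next that, as a result, a change of small entropy in the law of the signs hardly affects their correlation with $\theta_j$.

\begin{lema}\label{lem:glue}
In the setting of Lemma \ref{lem:filt}, let $a$ and $\hat a$ denote the atoms of $\F_j$ and $\F_{j+M}$ that occur, and write $\theta=\theta_j$. Let $K\subset R$ be finite, $q\gs q_j$ and $\kappa\in(0,1)$. Suppose that we are given joint laws of $(\hat a,\omega)$ and of $(a,\omega')$, where $\omega,\omega'\in\{-1,1\}^K$, $\KL(\omega|a)\ls q$ and $\KL(\omega'|a)\ls q$. Then they have a common extension such that
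$$
\E\sum_{r\in K}|\theta_r||\omega_r-\omega'_r|\ls L\kappa^{-3}q+L\kappa\,\E H(\theta).
$$
\end{lema}
\begin{dwd}
Order $K$ by independent uniform times $s_r\in[0,1]$, independent of $(\hat a,\omega)$. Let $v_r$ be the conditional mean of $\omega_r$ given $a$ and the earlier coordinates of $\omega$. Define $v'_r$ in the same way from the prescribed law of $(a,\omega')$. On null sets we define conditional laws arbitrarily.

We generate $\omega'$ in this order, using fresh randomness at each step. If $v_r\gs v'_r$, we copy $\omega_r$ but change $+1$ to $-1$ with probability $(v_r-v'_r)/(1+v_r)$. If $v_r<v'_r$, we act symmetrically. Then $(a,\omega')$ has the prescribed law. Put $d_r=|v_r|+|v'_r|\ls2$. Given $\hat a,\omega$, the times and the earlier steps, a change at $r$ has probability at most $2d_r$. So it is enough to bound $\E\sum_r|\theta_r|d_r$. By the chain rule and Pinsker's inequality, $\E\sum_rd_r^2\ls8q$.

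Let
$$
A=\{r\in K:|\theta_r|>1\},\qquad A'=\{r\in K:d_r>\kappa,\ s_r\ls1-\kappa\},\qquad B=A\cap A'.
$$
Then $\E|A|\ls q$ and $\E|A'|\ls8q/\kappa^2$. The indices outside $A$ contribute at most $\sqrt8q$, by (i) and the Cauchy--Schwarz inequality. The indices in $A\setminus A'$ contribute at most $3\kappa\E H(\theta)$, as the times are independent of $\theta$. In view of (ii) and $\Ent(a)\ls q$, it remains to prove that $\Ent(B|a)\ls L\kappa^{-3}q$.

Fix $a$. Let $\mathbf Q$ be the law of the whole construction when $\omega$ is uniform and all the other variables are generated from $\omega$ by the same rules. Put $S=\{r:s_r\ls1-\kappa\}$. The set $A$ is a function of $\hat a$. The set $A'$ is a function of the times, the fresh randomness and $\omega1_S$. For a function $F$ on the cube with Walsh coefficients $\hat F(D)$, Bonami's inequality \cite{Bon} gives, with $p=2-\kappa$,
$$
\E_{\mathbf Q}\big(\E_{\mathbf Q}(F(\omega)|S,\omega1_S)\big)^2=\sum_{D\subset K}(1-\kappa)^{|D|}\hat F(D)^2\ls\|F\|_p^2.
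$$
For $D\subset K$ put $f_D=2^{-|A|/p}1_{D\subset A}$ and $g_D=2^{-|A'|/2}1_{D\subset A'}$. Both $\pi(D)=\E_{\mathbf Q}f_D^p$ and $\pi'(D)=\E_{\mathbf Q}g_D^2$ are probability distributions on the subsets of $K$. Taking $F=\E_{\mathbf Q}(f_D|\omega)$ above, we get $\E_{\mathbf Q}f_Dg_D\ls\pi(D)^{1/p}\pi'(D)^{1/2}$. With $\nu=1/p-1/2\gs\kappa/4$ it follows that
$$
\E_{\mathbf Q}\big(2^{-|A|-|A'|}\pi(B)^{-\nu}\big)\ls\sum_D\sqrt{\pi(D)\pi'(D)}\ls1.
$$
The relative entropy of the true conditional law with respect to $\mathbf Q$ is that of $\omega$. Apply the entropy inequality and average over $a$:
$$
\nu\,\Ent(B|a)\ls\nu\,\E\log\frac1{\pi(B)}\ls\KL(\omega|a)+\E|A|+\E|A'|\ls10q/\kappa^2.
$$
\end{dwd}

\subsection{Proof of Proposition \ref{prop:main}}

The case of a single point is trivial, so by homogeneity we may assume $b_R(T)=1$. Let $t=t(\va)$ attain $\max_T\la t,\va\ra_I$, and apply Lemma \ref{lem:filt} to it. The vectors $\theta_j$ lie in $V$, and only finitely many of them are nonzero. Let $\kappa,\zeta\in(0,1)$ and $M$ be parameters, and let $\alpha$ correspond to $\zeta$ in Corollary \ref{cor:one}. Put
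$$
p_j=\Ent(\F_{j+M})+\E H(\theta_j),\qquad e_j=\kappa^{-3}(q_j+\zeta p_j)+\kappa\,\E H(\theta_j).
$$
Let $W_j$ be the average, over the atoms $a$ of $\F_j$, of $W_I$ evaluated at the conditional law of $\theta_j$ given $a$.

For finite $K\subset I$ apply Lemma \ref{lem:glue} to $\omega=(\va_r)_{r\in K}$ and to a uniform $\omega'$ independent of $a$. This is allowed since $\KL(\omega|a)\ls\Ent(\F_j)\ls q_j$. Letting $K$ increase to $I$ we get
\begin{equation}\label{upper}
\E\la\theta_j,\va\ra_I\ls W_j+Le_j.
\end{equation}
Next apply Corollary \ref{cor:one} on each atom of each $\F_j$ with $\theta_j\neq0$, using one large finite set $J_0\subset J$. For each such $j$ we obtain a vector $\omega$, coupled with the atom of $\F_{j+M}$, such that $\KL(\omega|a)\ls\zeta p_j$ and $\E\la\theta_j,\omega\ra_{J_0}\gs W_j-\zeta p_j$.

Fix a residue class $\cal J$ modulo $M$. We couple $t$ with a uniform $\omega'\in\{-1,1\}^{J_0}$ by induction over $j\in\cal J$, starting where $\F_j$ is trivial. Suppose that the joint law of $\omega'$ and the atom $a$ of $\F_j$ has been defined. As $\omega'$ is uniform, $\KL(\omega'|a)\ls q_j$. Lemma \ref{lem:glue} with $q=q_j+\zeta p_j$ extends this law to the atom of $\F_{j+M}$ in such a way that
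\begin{equation}\label{lower}
\E\la\theta_j,\omega'\ra_{J_0}\gs W_j-Le_j.
\end{equation}
If $\theta_j=0$, any extension will do. The inequalities obtained at earlier steps involve only $(a,\omega')$, so they are preserved. After finitely many steps $t$ is coupled with $\omega'$.

Since $t-\E t=\sum_{j\in\cal J}2^{-j}\theta_j$, the bounds (\ref{upper}) and (\ref{lower}) give
$$
b_J(T)\gs\E\la t,\omega'\ra_{J_0}\gs b_I(T)-L\sum_{j\in\cal J}2^{-j}e_j.
$$
By (i) and (iii), $\sum_j2^{-j}p_j\ls L2^M$. Averaging over the $M$ residue classes we conclude that
$$
b_I(T)-b_J(T)\ls L\big(\kappa^{-3}M^{-1}+\kappa^{-3}2^M\zeta+\kappa\big)b_R(T).
$$
Choose $\kappa$, then $M$, then $\zeta$, so that the factor in front of $b_R(T)$ is at most $\delta/(2+\delta)$. Since $b_R(T)\ls b_I(T)+b_J(T)$, we get $b_I(T)\ls(1+\delta)b_J(T)$. This proves Proposition \ref{prop:main} and Theorem \ref{thm:main}.
\hfill$\blacksquare$

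\section{The Oleszkiewicz problem}

Let $X=\sum_{i\gs1}x_i\va_i$ and $Y=\sum_{i\gs1}y_i\va_i$ be almost surely convergent series in a real Banach space $\B$. Recall that $X$ is weakly dominated by $Y$ with constant $C\gs1$ if
\begin{equation}\label{tail}
\P(|x^*(X)|>u)\ls C\,\P(|x^*(Y)|>u/C),\qquad x^*\in\B^*,\ u\gs0.
\end{equation}
By Theorem \ref{thm:known} this implies $\E\|X\|\ls K(C)\E\|Y\|$. When the domination is mutual, the constant tends to one together with $C$.

\begin{theo}\label{thm:banach}
Let $\delta>0$ and let $\alpha$ be as in Theorem \ref{thm:main}. Suppose that for all $x^*\in\B^*$ and even $p$
\begin{equation}\label{weak}
(1+\alpha)^{-1}\|x^*(Y)\|_p\ls\|x^*(X)\|_p\ls(1+\alpha)\|x^*(Y)\|_p.
\end{equation}
This holds in particular if $X$ and $Y$ weakly dominate each other with constant $\sqrt{1+\alpha}$. Then for every continuous convex $F:\B\to\R$
$$
\E F(X)\ls\E F((1+\delta)Y)\quad\mbox{and}\quad\E F(Y)\ls\E F((1+\delta)X).
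$$
In particular $(\E\|X\|^p)^{1/p}$ and $(\E\|Y\|^p)^{1/p}$ agree up to the factor $1+\delta$ for every $p\gs1$.
\end{theo}
\begin{dwd}
Integrating (\ref{tail}) gives $\|x^*(X)\|_p\ls C^2\|x^*(Y)\|_p$, which explains the remark on tails. Let $V=\{(x^*(y_i))_{i\gs1}:x^*\in\B^*\}\subset\ell^2$. By (\ref{weak}) with $p=2$, the map $f$ sending $(x^*(y_i))_i$ to $(x^*(x_i))_i$ is well defined, and it satisfies (\ref{hyp}). Theorem \ref{thm:main} gives the assertion when $F$ is a finite maximum of continuous affine functions. We may assume that $\B$ is separable. Then any continuous convex $F$ is an increasing limit of such maxima, and monotone convergence applies.
\end{dwd}

The assumption that both vectors are Bernoulli series cannot be dropped, even if one of them is a mixture of two such series. Let $Y_k\in\ell^\infty_d$ have independent coordinates distributed as $k^{-1/2}(\va_1+\ldots+\va_k)$, and let $m$ be a multiple of $k$. Let $Z$ be distributed as $Y_m$ with probability $\kappa$ and as $Y_k$ otherwise. Expanding even moments we see that
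$$
\kappa^{1/p}\|x^*(Y_m)\|_p\ls\|x^*(Z)\|_p\ls\|x^*(Y_m)\|_p.
$$
For $p$ in a bounded range the ratio of the two norms tends to $1$ as $k\to\infty$, uniformly in $x^*$, $m$ and $d$. So for any $\alpha,\kappa\in(0,1)$ the pair $Z,Y_m$ satisfies (\ref{weak}) once $k$ is large. But as $d\to\infty$, the ratio $\E\|Z\|/\E\|Y_m\|$ tends to $\kappa+(1-\kappa)\sqrt{k/m}$, which can be arbitrarily small.

Theorem \ref{thm:main} is also an extension theorem. Isometries defined on subspaces of $L^p$, for $p$ not an even integer, extend by the equimeasurability theorems of Plotkin, Rudin and Hardin, see \cite{Rud,Har}. For general subspaces of $L^1$ the almost isometric analogue fails \cite{GKL}. For Bernoulli sums, and maps which are almost isometric for all even $p$ at once, we have the following.

\begin{coro}
Under the assumptions of Theorem \ref{thm:main}, the map $X_t\mapsto X_{f(t)}$, $t\in V$, extends to a positive operator which has norm $1+\delta$ on $L^p(\{-1,1\}^{\mathbb N})$ for every $1\ls p\ls\infty$.
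\end{coro}
\begin{dwd}
We argue as in \cite[Theorem 3.2]{BM2}. By (\ref{concl}) and Strassen's theorem \cite{Str}, for any finitely many $t\in V$ there is a coupling of two sign sequences $\va,\va'$ such that $(1+\delta)\E(X_t(\va')|\va)=X_{f(t)}(\va)$. The set of couplings is weakly compact and each of these conditions is closed. So one coupling works for all $t\in V$. The required operator is $F\mapsto(1+\delta)\E(F(\va')|\va)$.
\end{dwd}

Two questions remain open. The first is the true order of $\alpha$ as a function of $\delta$. The second is whether a one-sided comparison of weak moments already gives a constant close to one when all coordinates have small leverage.

\end{document}
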